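# Stochastic Shortest Path Planning: Minimax, Black-Box and Doubly Logarithmic in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many Bellman updates are needed to solve a stochastic shortest path (SSP) problem with $S$ states and horizon $T$, when the Bellman operator is a black box. Value iteration needs about $T$ updates, and the best known methods scale with $\log T$. We prove that the true dependence is doubly logarithmic: with non-negative costs, $O(S\log(S\varepsilon^{-1}\log T))$ updates determine the optimal value to relative accuracy $\varepsilon$. This holds for arbitrary action sets, robust models and zero-sum games. A lower bound for randomized algorithms shows that the minimax complexity is $\Theta(S\log(\varepsilon^{-1}\log T))$ for small $\varepsilon$, whenever $T\ge1/\varepsilon$ and $\varepsilon^{-1}\log T\ge S^4$. With signed costs, constant additive accuracy takes $\Theta(S\log T)$ updates, an exponential separation. For MDPs with arbitrary action sets, we also compute a near-optimal policy in $\mathrm{poly}(S,\log\varepsilon^{-1},\log\log T)$ arithmetic operations.

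## 1 Introduction

In a stochastic shortest path (SSP) problem, an agent pays non-negative costs until it reaches a goal (Bertsekas and Tsitsiklis, 1991). The expected time $T_\star$ taken by an optimal policy can be arbitrarily larger than its expected cost $B_\star$. A basic question is whether this long horizon makes the problem harder.

Tarbouriech et al. (2021) showed that it has little statistical effect: in several regimes, the regret of their algorithm EB-SSP depends only logarithmically on $T_\star$. Their planner, however, iterates a nonlinear operator of contraction modulus about $1-1/T$, where $T$ is the elapsed time, and its cost is near-linear in $T$. Their Remark 1 asks whether logarithmic computation is possible without prior knowledge. We study the planning problem behind this question: *how many Bellman updates does a long horizon require?* Three properties are of interest.

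- **Desired property 1: Black-box.** Optimistic, regularized and robust models often have a continuum of actions. Their Bellman operators can be evaluated, but they have no finite transition table. *A planner is black-box if it accesses the problem only through Bellman updates.*
- **Desired property 2: Minimax.** *A planner is minimax if its number of updates is optimal up to a constant factor.*
- **Desired property 3: Horizon-free.** Hitting times can be exponential in $S$ or worse, so even a factor $\log T$ can dominate. *A planner is horizon-free if its number of updates does not depend on $T$.*

We achieve the first two properties and determine exactly how close one can come to the third.

**Related Work.** Table 1 lists the known rates. Accelerated value iteration retains a polynomial dependence on $T$ (Goyal and Grand-Clément, 2023; Lee and Ryu, 2023). Cutting-plane methods give a logarithmic dependence for MDPs. The closest result is by Chen, Li and Yannakakis (2024), who obtain a logarithmic dependence for every sup-norm contraction. They repeatedly query a point that is balanced among the remaining candidate solutions, and we borrow this idea.

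| Method | Operators | Bellman updates |
|---|---|---|
| Value iteration | contractions | $O(T\log(T/\varepsilon))$ |
| Cutting planes | MDPs | $\mathrm{poly}(S)\log(T/\varepsilon)$ |
| Chen, Li and Yannakakis (2024) | contractions | $\mathrm{poly}(S)\log(T/\varepsilon)$ |
| **This work** | all with non-negative costs | $O(S\log(S\varepsilon^{-1}\log T))$ |
| **This work**, polynomial time | MDPs | $O(S^3\log\log T+S^4\log(S/\varepsilon))$ |
| **Lower bound** (Cor. 9) | games with non-negative costs | $\Omega(S\log(\varepsilon^{-1}\log T))$ |

*Table 1: Black-box planning with horizon $T$ and accuracy $\varepsilon$. See Sect. 4 for the full statements.*

**Contributions.**

- We give an algorithm, BE-SSP, whose number of updates is doubly logarithmic in the horizon. It needs neither convexity nor contraction, and it allows zero costs and improper policies.
- We prove a matching lower bound. A factor $\log\log T$ is necessary even for four-state MDPs, so no black-box planner is horizon-free.
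- We attain the doubly logarithmic rate in polynomial time for MDPs with arbitrary action sets.
- We show that $H$ steps of value iteration can be approximated with $\mathrm{poly}(S/\varepsilon)\log\log H$ updates.

**Additional Related Work.** ***Explicit models:*** Finite MDPs are solvable in strongly polynomial time at a fixed discount (Ye, 2011). Recent preprints report strongly polynomial linear programming (arXiv:2612.15390) and polynomial-time approximation of concurrent stochastic games (arXiv:2612.28612); see also Asadi and Chatterjee (2026). These results concern explicitly given finite models, and we do not use them.

***Relative perturbations:*** The stability of Markov chains and stochastic games under multiplicative changes of their probabilities is due to O'Cinneide (1993) and Solan (2003). Frederiksen and Miltersen (2013) use it to represent strategies in floating point. Our Lemma 11 is an analogue for value vectors. Ordering states by value is also central to Gimbert and Horn (2008).

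***Learning:*** For the statistical role of the horizon, see Chen et al. (2023) and Zhou et al. (2026).

## 2 Preliminaries

Let $\mathcal S$ be a set of $S$ states and $g$ a goal state. Write $\mathcal S'=\mathcal S\cup\{g\}$ and $S'=S+1$. Norms are sup-norms.

**Definition 1.** A *Bellman operator* is a map $\mathcal L:\mathbb R^{\mathcal S'}\to\mathbb R^{\mathcal S}$ such that

- (B1) $U\le V$ implies $\mathcal LU\le\mathcal LV$;
- (B2) $\mathcal L(V+t)=\mathcal LV+t$ for every constant $t$;
- (B3) $\mathcal L(\alpha V)\le\alpha\mathcal LV$ for every $\alpha\ge1$.

Condition (B3) expresses that costs are non-negative. Every finite-valued operator
$$\mathcal LV(s)=\inf_a\sup_b\{c(s,a,b)+P_{s,a,b}V\}\tag{1}$$
with $c\ge0$ and probability vectors $P_{s,a,b}$ satisfies the definition, whatever the action sets. This covers robust MDPs, turn-based games and concurrent games. When there is no maximizer we call $\mathcal L$ an *MDP operator*. Examples are KL-regularized control and optimistic planning over confidence sets with costs clipped at zero. An exploration bonus that makes costs negative, as in EB-SSP, need not preserve (B3).

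Value vectors vanish at $g$ unless stated otherwise.

**Assumption 2 (horizon at most $T$).** There is a vector $V^\star$ with $V^\star=\mathcal LV^\star$ and $0\le V^\star\le T$ such that, for all $\eta\ge0$,
$$V\le\mathcal LV+\eta\quad\Longrightarrow\quad V\le V^\star+\eta T.$$

In the model of Tarbouriech et al., the value of the best proper policy $\pi^\star$ is a fixed point (Bertsekas and Yu, 2013). Iterating $V\le c_{\pi^\star}+\eta+P_{\pi^\star}V$ shows that the assumption holds for every $T\ge T_\star$. It also holds for any $(1-1/T)$-contraction with fixed point in $[0,T]^{\mathcal S}$. In particular, discounted problems with costs in $[0,1]$ have $T=1/(1-\gamma)$.

Following the usual cost perturbation in SSP, we fix $0<\eta\le M/3$ and regularize the operator:
$$\bar{\mathcal L}V=\min\{\mathcal LV+\eta,\ V(g)+M\},\qquad R_s(V)=\bar{\mathcal L}V(s)-V(s).$$
A vector $V$ is a *subsolution* if $R(V)\ge0$ and a *supersolution* if $R(V)\le0$. It is *strict* if the inequality is strict at every state.

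**Lemma 3.**

1. If $U-U(s)\le V-V(s)+t$, then $R_s(U)\le R_s(V)+t$. In particular, $R_s(U)\le R_s(V)$ whenever $s\in\mathcal S$ maximizes $U-V$ over $\mathcal S'$.
2. $\bar{\mathcal L}$ has a unique fixed point $W$, and $\eta\le W\le M$ on $\mathcal S$. It lies above all subsolutions and below all supersolutions.
3. $R(\alpha W)\le(1-\alpha)\eta$ for $\alpha\ge1$, and $R(\alpha W)\ge(1-\alpha)\eta$ for $0<\alpha\le1$.

**Planning formulation.** A *query*, or Bellman update, submits $V$ and receives the whole vector $\mathcal LV$. For an MDP operator whose infima are attained, a *greedy query* also returns a minimizing action at each state, with its cost and transition vector. Under Assumption 2, $\widehat V$ is an *$\varepsilon$-solution* if
$$|\widehat V(s)-V^\star(s)|\le\varepsilon V^\star(s)+1/T\qquad\text{for all }s.$$
Throughout, $\varepsilon\le1/2$ and $T\ge3$. Increasing $T$ reduces the additive term at a doubly logarithmic price.

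## 3 Main Algorithm

BE-SSP (Bracket Elimination for SSP) describes a value vector by the order of its states and the gaps between consecutive values. Each gap is stored to a fixed *relative* precision. Set
$$q=e^{\varepsilon/(2S+4)},\qquad\tau=\frac{(1-1/q)\eta}{2S},\qquad G=\{0\}\cup\{\tau q^j:\ j=0,1,\dots,\ \tau q^j\le M\}.$$
For each ordering $s_1,\dots,s_S$ of $\mathcal S$ and each $\tilde\gamma\in G^S$, define
$$x(s_k)=\sum_{i\le k}q^{\,i-S-1}\tilde\gamma_i,\qquad y(s_k)=\sum_{i\le k}q^{\,S+2-i}\tilde\gamma_i.\tag{2}$$
Let $X$ be the set of all these lower candidates $x$, and $Y$ the set of all upper candidates $y$.

> **Algorithm 1: BE-SSP.** Input: $\eta,M,\varepsilon$.
>
> While the set of conflicts $\mathcal C=\{(x,y)\in X\times Y:\ x\not\le y\}$ is non-empty:
>
> 1. Query a vector $p$, with $p(g)=0$, that minimizes
> $$\Phi(p)=\sum_{(x,y)\in\mathcal C}\Big[\max_{\mathcal S'}(x-p)+\max_{\mathcal S'}(p-y)\Big].$$
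> 2. Delete every $x$ for which $x-p$ is maximized at some state with $R_s(p)\le0$.
> 3. Delete every $y$ for which $p-y$ is maximized at some state with $R_s(p)>0$.
>
> Return the pointwise minimum of the remaining $y$.

The algorithm rests on two properties, proved in App. A.

**(1) *Bracketing.*** The set $X$ contains a strict subsolution and $Y$ contains a strict supersolution, both within a factor $1\pm\varepsilon$ of $W$. These two are never deleted.

**(2) *Progress.*** Every query removes at least a quarter of the conflicts.

**Remark 1 (Computational complexity).** BE-SSP uses only the signs of the residuals, so it reads $S$ bits per query. Its computation between queries is exponential in $S$. Sect. 4.3 gives a polynomial-time algorithm for MDP operators.

## 4 Main Results

**Theorem 4.** Let $\mathcal L$ be any Bellman operator, and let $\iota=\log\big(S\varepsilon^{-1}\log(M/\eta)\big)$.

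1. BE-SSP makes $O(S\iota)$ queries and returns $\widehat V$ with $(1-\varepsilon)W\le\widehat V\le(1+\varepsilon)W$.
2. With $O(S^2\iota)$ queries one can find a strict supersolution $\widehat V\le(1+\varepsilon)W$.

***Proof idea.*** Rounding the coordinates of $W$ creates a residual that the horizon amplifies, so it requires about $\log T$ bits per state. We round the gaps instead, and then bend the vector by a slightly concave function. Seen from any one state, bending stretches the gaps below it more than the gaps above it. This absorbs the rounding errors at all scales simultaneously and produces a supersolution. A convex bend produces a subsolution. Each gap now takes $O(\iota)$ bits, and balanced queries eliminate the false candidates at a constant rate.

### 4.1 Upper Bounds

□ ***General Costs and an Upper Bound on the Horizon.*** Take $\eta=1/(2T^2)$ and $M=4T$. Lemma 3 and Assumption 2 give
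$$V^\star\le W\le V^\star+1/(2T).\tag{3}$$

**Corollary 5.** Under Assumption 2, an $\varepsilon$-solution can be found with $O(S\log(S\varepsilon^{-1}\log T))$ queries. For an operator of the form (1), $O(S)$ times as many queries give a vector with the following property. Any strategy of the minimizer that is greedy for it up to $\eta/2$ reaches the goal against every opponent, at expected cost at most $(1+\varepsilon)V^\star+1/T$.

A very loose bound on the horizon suffices. Replacing $T$ by $\exp((\log T)^{10})$ changes the number of queries by a constant factor.

□ ***Positive Costs and No Prior Knowledge.***

**Corollary 6.** Let $\mathcal L$ be an MDP operator that satisfies Assumption 2 for some unknown $T$. Suppose its costs have infimum $c_{\min}>0$, and let $B_\star=\|V^\star\|$. Without knowing either quantity, one can find $\widehat V$ with $|\widehat V-V^\star|\le\varepsilon V^\star$ using $O\big(S\log(S\varepsilon^{-1}\log(3B_\star/c_{\min}))\big)$ queries.

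□ ***Finite Horizon.*** Let $V_0=0$ and $V_h=\mathcal LV_{h-1}$. Exact finite-horizon planning is EXPTIME-complete when the horizon is written in binary (Balaji et al., 2019). Approximating the value is far cheaper.

**Corollary 7.** For every Bellman operator and every $H\ge3$, one can find $\widehat V$ with $\|\widehat V-V_H\|\le\varepsilon\|V_H\|$ using $O(S^3\varepsilon^{-3}\log(S\varepsilon^{-1}\log H))$ queries.

### 4.2 Lower Bounds

A *$T$-stopping game* is an operator of the form (1), possibly with signed costs, that has finite action sets, $P_{s,a,b}(g)\ge1/T$ everywhere, and its fixed point in $[0,1]^{\mathcal S}$.

**Theorem 8.** There is an absolute constant $C$ such that the following holds for $S\ge4$ and $T\ge CS$. A randomized algorithm that finds the fixed point within $1/8$, with probability at least $2/3$, needs

- **(a)** $\Omega(S\log\log(T/S))$ queries on $T$-stopping games with costs in $(0,1]$;
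- **(b)** $\Omega(\log\log T)$ greedy queries on four-state $T$-stopping MDPs with costs in $(0,1]$;
- **(c)** $\Omega(S\log(T/S))$ queries on $T$-stopping games with costs in $[-1,1]$.

Part (c) is tight for $T\ge S^2$ (Remark 2 in App. A). The sign of the costs therefore changes the dependence on the horizon exponentially. Parts (a) and (c) also show that BE-SSP is optimal in all three parameters.

**Corollary 9 (Minimax complexity).** There is an absolute constant $\varepsilon_0>0$ such that the following holds. If $S\ge4$, $\varepsilon\le\varepsilon_0$, $T\ge1/\varepsilon$ and $\varepsilon^{-1}\log T\ge S^4$, then the deterministic and randomized query complexities of finding an $\varepsilon$-solution are both
$$\Theta\big(S\log\log T+S\log(1/\varepsilon)\big).$$

### 4.3 Polynomial Time for MDPs

We count additions, subtractions, multiplications, divisions, square roots and comparisons at unit cost.

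**Theorem 10.** Let $\mathcal L$ be an MDP operator with arbitrary action sets that satisfies Assumption 2 and admits greedy queries. A deterministic algorithm finds an $\varepsilon$-solution, and a proper stationary policy $\pi$ with $V^\pi\le(1+\varepsilon)V^\star+1/T$, using
$$\mathrm{poly}\big(S,\log(1/\varepsilon),\log\log T\big)$$
greedy queries and arithmetic operations. The $\varepsilon$-solution alone takes $O(S^3\log\log T+S^4\log(S/\varepsilon))$ queries.

The subsolutions of an MDP operator form a convex set whose aspect ratio can be polynomial in $T$. This is the source of the factor $\log T$ in cutting-plane methods. We use $S+1$ rounds of deterministic shortest-path computations to find coordinates in which the aspect ratio is bounded in terms of $S$ alone (App. D).

## 5 Conclusion

With non-negative costs, the price of a long horizon in black-box planning is exactly doubly logarithmic. With signed costs it is logarithmic.

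Two questions remain. Our lower bound obtains the factor $S$ from games, and we do not know whether MDPs also require the product $S\log\log T$. We also do not know whether the optimal number of queries can be attained in polynomial time.

# Appendix

## A Proof of Theorem 4

### A.1 Proof of Lemma 3

The operator $\bar{\mathcal L}$ satisfies (B1) and (B2), so $R_s(V)=\bar{\mathcal L}(V-V(s))(s)$. Part 1 follows.

Condition (B3) at $V=0$ gives $\mathcal L0\ge0$. Hence $\bar{\mathcal L}$ maps $[0,M]^{\mathcal S}$ monotonically into $[\eta,M]^{\mathcal S}$, and it has a fixed point $W$ there by Tarski's theorem.

The operator $\bar{\mathcal L}-\eta$ satisfies (B3). So $\bar{\mathcal L}(\alpha W)-\eta\le\alpha(W-\eta)$ for $\alpha\ge1$. For $\alpha\le1$, applying (B3) to $\alpha W$ with the factor $1/\alpha$ gives the reverse inequality. This is part 3.

Suppose a subsolution $V$ exceeds $\alpha W$ somewhere, with $\alpha>1$. A maximizer $s$ of $V-\alpha W$ then lies in $\mathcal S$, and $0\le R_s(V)\le R_s(\alpha W)<0$, a contradiction. Letting $\alpha\downarrow1$ gives $V\le W$. The argument for supersolutions is symmetric, and uniqueness follows. ∎

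### A.2 Bracketing

**Lemma 11.** There are a strict subsolution $x^\star\in X$ and a strict supersolution $y^\star\in Y$ with $x^\star\ge(1-\varepsilon)W$ and $y^\star\le(1+\varepsilon)W$. Moreover, $\log(|X||Y|)=O(S\iota)$.

*Proof.* Order the states so that $W$ is non-decreasing along $s_0=g,s_1,\dots,s_S$. Let $\gamma_i=W(s_i)-W(s_{i-1})$, and let $\tilde\gamma_i$ be the largest element of $G$ not exceeding $\gamma_i$. Then
$$\tilde\gamma_i\le\gamma_i\le q\tilde\gamma_i+\tau.$$
Define $x^\star$ and $y^\star$ by (2), and fix $k\in\{1,\dots,S\}$.

*Supersolution.* Put $\alpha=q^{S+1-k}\ge q$. For $i>k$, the $i$-th gap of $y^\star$ is at most $\alpha\gamma_i$. For $i\le k$, it is at least $\alpha q\tilde\gamma_i\ge\alpha(\gamma_i-\tau)$. Summing gaps gives
$$y^\star-y^\star(s_k)\le\alpha(W-W(s_k))+\alpha S\tau.$$
By Lemma 3, $R_{s_k}(y^\star)\le\alpha\,[S\tau-(1-1/\alpha)\eta]<0$.

*Subsolution.* Put $\alpha=q^{k-S-1}\le1/q$. For $i\le k$, the $i$-th gap of $x^\star$ is at most $\alpha\gamma_i$. For $i>k$, it is at least $\alpha(\gamma_i-\tau)$. Thus
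$$x^\star-x^\star(s_k)\ge\alpha(W-W(s_k))-S\tau,$$
and $R_{s_k}(x^\star)\ge(1-\alpha)\eta-S\tau>0$.

*Accuracy and size.* We have $y^\star\le q^{S+1}W$. Since $W\ge\eta$ on $\mathcal S$, we also have $x^\star\ge q^{-S-1}(W-S\tau)\ge q^{-S-2}W$ there. The accuracy follows from $q^{S+2}=e^{\varepsilon/2}$. Finally, $|X|,|Y|\le S!\,|G|^S$ and $|G|=O\big(\frac S\varepsilon\log\frac{SM}{\varepsilon\eta}\big)$. ∎

### A.3 Progress

The query points below are tropical Fermat–Weber points. For their balancing property, see also Comăneci and Joswig (2024).

**Lemma 12.** BE-SSP never deletes a strict subsolution from $X$ or a strict supersolution from $Y$. Each query multiplies $|\mathcal C|$ by at most $3/4$.

*Proof.* By Lemma 3, a deleted $x$ has $R_s(x)\le R_s(p)\le0$ at some state. Likewise, a deleted $y$ has $R_s(y)\ge R_s(p)>0$ at some state. This proves the first claim.

The function $\Phi$ is convex and coercive on $\{p(g)=0\}$, so it has a minimizer, where zero is a subgradient. Thus there are probability vectors $\mu_{xy}$ and $\nu_{xy}$ on $\mathcal S'$, supported on the maximizers of $x-p$ and of $p-y$ respectively, with
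$$\sum_{\mathcal C}\mu_{xy}(s)=\sum_{\mathcal C}\nu_{xy}(s)=:m_s\qquad(s\in\mathcal S).$$
If $g$ maximized both $x-p$ and $p-y$, we would have $x\le p\le y$. So every conflict has $\mu_{xy}(\mathcal S)+\nu_{xy}(\mathcal S)\ge1$, and $\sum_sm_s\ge|\mathcal C|/2$.

Call the mass $\mu_{xy}(s)$ wrong if $R_s(p)\le0$, and the mass $\nu_{xy}(s)$ wrong if $R_s(p)>0$. Whatever the signs, the wrong mass totals $\sum_sm_s$. A conflict carries mass at most $2$, and it loses a member if any of its mass is wrong. At least $|\mathcal C|/4$ conflicts therefore disappear. ∎

### A.4 Putting Everything Together

*Part 1.* After $O(\log(|X||Y|))$ queries no conflict remains. Both $x^\star$ and $y^\star$ survive, so the output lies between them.

*Part 2.* Start again from the full set $Y$. While it is non-empty, query a minimizer $p$, with $p(g)=0$, of the convex and coercive function
$$\sum_{y\in Y}\Big[\max_{\mathcal S'}(p-y)-\frac1{S'}\sum_{s\in\mathcal S'}(p-y)(s)\Big].$$
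The subgradient condition gives probability vectors $\nu_y$, supported on the maximizers of $p-y$, with $\sum_y\nu_y(s)=|Y|/S'$ for all $s\in\mathcal S$. The same then holds for $g$. So every element of $\mathcal S'$ maximizes $p-y$ for at least $|Y|/S'$ candidates $y$.

If $R_s(p)\ge0$ for some $s$, delete the candidates for which $s$ is a maximizer. By Lemma 3, $y^\star$ is not among them. Otherwise $p$ is a strict supersolution. Record it, and delete the candidates for which $g$ is a maximizer, namely those with $y\ge p$.

After $O(S\log|Y|)$ queries $Y$ is empty, so some recorded $p$ satisfies $p\le y^\star$. The pointwise minimum of the recorded vectors is a strict supersolution by (B1), and it is at most $y^\star$. ∎

**Remark 2 (Signed costs).** Lemma 12 uses only (B1) and (B2). For a signed $T$-stopping game, run it on the residuals $\mathcal Lp-p$, with $X=Y$ the grid of mesh $1/(16T)$ in $[-1,2]^{\mathcal S}$. By contraction, a grid point $x$ with $\frac1{16}\le V^\star-x\le\frac1{16}(1+\frac1T)$ is a strict subsolution, and symmetrically for supersolutions. This gives accuracy $1/8$ with $O(S\log T)$ queries, recovering the logarithmic rate of Chen, Li and Yannakakis.

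## B Proofs of Corollaries 5–7

**Corollary 5.** The first claim follows from Theorem 4 and (3). For the second, take the strict supersolution $\widehat V$ of Theorem 4. It satisfies $0\le\widehat V<M$, so $\mathcal L\widehat V+\eta<\widehat V$. An $\eta/2$-greedy action therefore has $c+\eta/2+P\widehat V\le\widehat V(s)$ against every reply. Summing along a trajectory, the expected cost plus $\eta/2$ times the expected duration is at most $\widehat V(s)$. ∎

**Corollary 6.** One query gives $c_{\min}=\min_s\mathcal L0(s)$. Apply Theorem 4 to the Bellman operator $\mathcal L-c_{\min}$, with $\eta=c_{\min}$ and the caps $M_j=c_{\min}\exp((S/\varepsilon)^{2^j})$ for $j=0,1,\dots$. Stop when $\widehat V<(1-\varepsilon)M_j$.

In every run $W\le\mathcal LW$, so $W\le V^\star$. At the stop $W<M_j$, so $W$ is also the fixed point for every larger cap. Lemma 3 then gives $W=V^\star$.

The procedure stops as soon as $M_j>3B_\star$, if not earlier. Run $j$ costs $O(2^jS\log(S/\varepsilon))$ queries, and summing this geometric series gives the bound. ∎

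**Corollary 7.** Assume $\varepsilon\le1/4$. If $V_1=0$, then $V_H=0$. Otherwise rescale the costs so that $\|V_1\|=1$, and let $B=\|V_H\|\in[1,H]$. Put $n=\lceil2S^2/\varepsilon^3\rceil$. If $H\le n$, iterate directly, so assume $H>n$.

*The values change slowly near $H$.* The vectors $V_h$ are non-decreasing in $h$. By (B1) and (B2), the increments $\|V_h-V_{h-1}\|$ are non-increasing. Hence
$$h\|V_h-V_{h-1}\|\le\sum_sV_h(s)\le S\|V_h\|,$$
and all increments with $h\ge H/2$ are at most $2SB/H$. With $m=\lceil\varepsilon H/S\rceil\le2\varepsilon H/S$, this gives $\|V_{H\pm m}-V_H\|\le4\varepsilon B$.

*Implicit steps.* We use the scheme of Crandall and Liggett (1971). Let $\lambda=n/(n+H)$. For $U\ge0$, let $JU$ be the fixed point of
$$V\mapsto(1-\lambda)\mathcal LV+\lambda(U+V(g)).$$
This is a Bellman operator and a $(1-\lambda)$-contraction. The map $J$ is monotone and non-expansive. So $U_i=J^i0$ is non-decreasing in $i$, and
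$$V_h-U_i=(1-\lambda)(\mathcal LV_{h-1}-\mathcal LU_i)+\lambda(V_h-U_{i-1}).$$
Consequently both $e(h,i)=\max_{\mathcal S'}(V_h-U_i)$ and $e(h,i)=\max_{\mathcal S'}(U_i-V_h)$ satisfy
$$e(h,i)\le(1-\lambda)e(h-1,i)+\lambda e(h,i-1).$$

Let $N$ count the failures before the $n$-th success in independent trials of success probability $\lambda$. Its mean is $H$ and its variance is at most $2H^2/n$. By Chebyshev's inequality, $\mathbb P(|N-H|\ge m)\le\varepsilon$. Unrolling the two recursions until $h=0$ or $i=0$ gives
$$V_{H-m}-\varepsilon B\le U_n\le V_{H+m}+\varepsilon\|U_n\|.$$
Therefore $\|U_n\|\le3B$ and $\|U_n-V_H\|\le7\varepsilon B$.

*Computation.* Approximate each of the $n$ applications of $J$ by Corollary 5, with accuracy $\varepsilon/n$ and $T=5H/\varepsilon$. The estimates are non-negative. The accumulated errors satisfy $E_i\le E_{i-1}+\frac\varepsilon n(4B+E_{i-1})$, so $E_i\le5\varepsilon B$. In particular all fixed points stay below $5H$, and $T$ is a valid horizon bound at every step. The total error is at most $12\varepsilon B$, and rescaling $\varepsilon$ completes the proof. ∎

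## C Proofs of Theorem 8 and Corollary 9

We first hide one bit behind a search for a scale, using nested intervals in the manner of Nemirovski and Yudin (1983). We then force $n$ such searches to be performed almost sequentially. By (B2) we may assume that queries have $V(g)=0$.

### C.1 A Two-State Gadget

Fix integers $n,k\ge1$ and a target $v\in[1/4,3/4]$. The gadget has states $z$ and $u$, and we write $\delta=V(u)-V(z)$. It uses random nested open intervals $I_l=(a_l,b_l)$ for $0\le l\le k$, with $b_0=1/(8n)$. The interval $I_{l+1}$ is the second or the third quarter of $I_l$, chosen by a fair coin. Let $\theta$ be the midpoint of $I_k$, and set $b_{k+1}=\theta$.

**Non-negative version.** Let $\Lambda=2^{4^{k+1}}$ and $a_0=b_0/\Lambda$. Quarters and midpoints are taken on the logarithmic scale, so $I_k=(\theta/4,4\theta)$. Set $a_{k+1}=\theta/v$ and $w_l=(2\Lambda)^{-l-1}$. With $l$ ranging over $0,\dots,k+1$, define
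$$F_u(V)=\min\{0,\ \min_lw_l(b_l-\delta)\},\qquad F_z(V)=\min\{0,\ \min_lw_l(\delta-a_lV(z))\}.$$
These are the residuals of an MDP. At $u$, action $l$ costs $w_lb_l$ and moves to $z$ with probability $w_l$. At $z$, action $l$ is free, moves to $u$ with probability $w_l$, and moves to $g$ with probability $w_la_l$. The remaining mass stays in place, and each state also has a free self-loop. Ties go to the self-loop, then to the smallest index.

**Signed version.** Let $a_0=0$ and $w_l=2^{-l-1}$, and use ordinary quarters and midpoints. Let $\bar V(z)$ be $V(z)$ clipped to $[0,1]$, and set $a_{k+1}=\theta+\frac12|I_k|(\bar V(z)-v)$. Keep the formula for $F_u$, and let $F_z(V)=\min\{0,\min_lw_l(\delta-a_l)\}$.

Write $w=w_{k+1}$. Let $K=2/(wa_0)$ in the non-negative version and $K=4/(w|I_k|)$ in the signed version.

**Lemma 13.** Both versions have the following properties.

1. $F_u=F_z=0$ when $V(z)=v$ and $V(u)=v+\theta$.
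2. Let $0\le\eta\le1/(8K)$. If $F_u\ge-\eta$, then $\delta\le\theta+\eta/w$. If $F_z\ge-\eta$ and $\delta\le\theta+\eta/w$, then $V(z)\le v+K\eta$.
3. Call $\delta$ a *test point* of $V$, and also $\delta/V(z)$ if $V(z)>0$. If $l<k$ and $I_l$ contains no test point, then $F_u(V)$, $F_z(V)$ and the minimizing actions are determined by $I_0,\dots,I_{l+1}$.

*Proof.* Part 1 follows by substitution. Part 2 follows from the terms with $l=k+1$. In the signed version the clipping is harmless, because $v+K\eta<1$.

For part 3, note that all endpoints with index above $l$ lie in $[a_l,b_l]$. Consider first the non-negative version, where $a_{l+1}\ge2a_l$ and $b_{l+1}\le b_l/2$.

- If $\delta\le a_l$, then $F_u=0$. If $\delta\ge b_l$, term $l+1$ of $F_u$ is at most $-w_{l+1}\delta/2$, while later terms are at least $-w_{l+2}\delta$. So later terms are irrelevant.
- If $V(z)\le0$, then $\delta-a_jV(z)$ is non-decreasing in $j$. If any term of $F_z$ is negative, term $0$ is the smallest.
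- If $V(z)>0$, put $r=\delta/V(z)$. If $r\ge b_l$, then $F_z=0$. If $r\le a_l$, then $a_{l+1}-r\ge a_0$. For $j\ge l+2$ this gives $a_j-r\le(1+\Lambda)(a_{l+1}-r)$, while $w_j\le w_{l+1}/(2\Lambda)$. Again later terms are irrelevant.

In the signed version, suppose $\delta\le a_l$. Then $F_u=0$ and $a_{l+1}-\delta\ge|I_{l+1}|$. For $j\ge l+2$ we get $a_j-\delta\le2(a_{l+1}-\delta)$ and $w_j\le w_{l+1}/2$, so later terms of $F_z$ are irrelevant. The case $\delta\ge b_l$ is symmetric. ∎

### C.2 A Tree of Gadgets

The game has $n$ layers. Layer $j$ has the four states $z_j^r,u_j^r$ with $r\in\{0,1\}$.

Every binary string $\beta$ of length $j-1$, for $1\le j\le n$, is a *node*. Each node has its own independent intervals and an independent fair bit $\omega_\beta$. It defines a gadget $F^{\beta,r}$ on $(z_j^r,u_j^r)$ for each $r$. The target is $h_j=\frac34-\frac j{8n}$ if $r=\omega_\beta$, and $\frac14$ otherwise.

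Let $m_j(V)=\max_{i<j}\min\{V(z_i^0),V(z_i^1)\}$. For $s\in\{z_j^r,u_j^r\}$, define
$$D_s(V)=\max\Big\{m_j(V)-V(s),\ \max_{\beta\in\{0,1\}^{j-1}}\min\big\{F^{\beta,r}_s(V),\ \min_{i<j}V(z_i^{\beta_i})-V(s)\big\}\Big\}.$$
In layer 1 this means $D_s=F_s^{\emptyset,r}$. Finally, set
$$T_0=n+2K,\qquad\eta=\frac1{32T_0},\qquad\mathcal LV(s)=\frac{V(s)+D_s(V)+\eta}{1+\eta}.$$

This operator is built by minima and maxima from terms $c+PV$ with $P(g)\ge1/(33T_0)$. By distributivity it has the form (1). Its costs lie in $(0,1]$ in the non-negative version and in $[-1,1]$ in the signed version.

The *true path* $\beta^\star\in\{0,1\}^n$ is defined by $\beta^\star_j=\omega_{\beta^\star_{<j}}$. Let $V^\circ$ assign to each pair $(z_j^r,u_j^r)$ the values $(v,v+\theta)$ of its gadget at the node $\beta^\star_{<j}$.

**Lemma 14.** The fixed point $V^\star$ of $\mathcal L$ satisfies $V^\circ\le V^\star\le V^\circ+1/32$.

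*Proof.* Choose $\beta=\beta^\star_{<j}$ in the definition of $D_s$. Lemma 13 and $h_j+\theta\le h_{j-1}$ give $D_s(V^\circ)\ge0$. Since $V^\circ\le1$, we get $V^\circ\le\mathcal LV^\circ$, and hence $V^\star\ge V^\circ\ge0$. The fixed point equation now gives $D_s(V^\star)=-\eta(1-V^\star(s))\ge-\eta$.

We prove by induction on $j$ that $V^\star(z_j^r)\le V^\circ(z_j^r)+(K+j)\eta$. Let $\mu=\max_{i<j}V^\star(z_i^{1-\beta_i^\star})$, with $\mu=-\infty$ for $j=1$. By induction, $\mu\le\frac14+(K+j-1)\eta$. Every term in $D_s(V^\star)$ other than that of the true node is at most $\mu-V^\star(s)$. So each state $s$ of layer $j$ satisfies
$$V^\star(s)\le\mu+\eta\qquad\text{or}\qquad F_s(V^\star)\ge-\eta,\tag{4}$$
where $F$ is its gadget at the true node.

If the first alternative holds at $z=z_j^r$, we are done. Otherwise $F_z\ge-\eta$. In that case $\delta\le\theta+\eta/w$, either because $F_u\ge-\eta$ or because $V^\star(u)\le\mu+\eta<V^\star(z)$. Lemma 13 completes the induction.

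Applying (4) at $u$ then gives $V^\star(u)\le V^\circ(u)+(K+j+1/w)\eta\le V^\circ(u)+T_0\eta$. ∎

Thus $\mathcal L$ is a $33T_0$-stopping game. Since $h_j\ge5/8$, any estimate of $V^\star$ within $1/8$ identifies $\beta^\star$.

### C.3 Each Query Reveals Little

Fix the coins of an algorithm that makes at most $Q$ queries. For a query $V$, let $\hat\beta_i$ index the larger of $V(z_i^0)$ and $V(z_i^1)$. If $\beta\ne\hat\beta_{<j}$, the term of $\beta$ in $D_s(V)$ is at most $m_j(V)-V(s)$. So the answer depends only on the nodes along $\hat\beta$. Each of these has at most four test points.

A node holds $k+1$ fair bits: its $k$ interval choices, followed by $\omega_\beta$. Call it *solved* when all are revealed. At each unsolved node along $\hat\beta$, we reveal further intervals until the last known one is $I_k$ or contains no test point. We then reveal one more bit. By Lemma 13, the revealed bits determine the answer. The unrevealed bits remain independent and fair.

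A test point survives $t$ further interval choices with probability at most $2^{-t}$. So the expected number of bits revealed at one node by one query is at most
$$1+\sum_{t\ge0}\min\{1,4\cdot2^{-t}\}=5.$$

Condition on the bits revealed before the query. A node along $\hat\beta$ with $i$ unsolved ancestors lies on the true path with probability at most $2^{-i}$. This event is independent of the node's own bits. Summing over the unsolved nodes along $\hat\beta$, the query reveals at most $10$ bits on the true path in expectation. By Markov's inequality, the whole true path is solved at the end with probability at most $10Q/(n(k+1))$.

If the path output by the algorithm contains an unsolved node, it is correct with conditional probability at most $1/2$. Success with probability $2/3$ therefore requires $Q\ge n(k+1)/30$.

### C.4 Choice of Parameters

Take $n=\lfloor S/4\rfloor$, pad with states that move directly to the goal, and choose the largest $k$ with $33T_0\le T$.

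In the non-negative version $T_0=n\,2^{O(k4^k)}$, so $k=\Omega(\log\log(T/S))$. This proves (a). For $n=1$ the operator is an MDP, and Lemma 13 also covers its greedy actions. This proves (b). In the signed version $T_0=O(n8^k)$, which proves (c). ∎

**Proof of Corollary 9.** Let $L=\max\{\log T,1/\varepsilon\}\ge S^2$. Corollary 5 gives the upper bound $O(S\log L)$.

If $L=\log T$, an $\varepsilon$-solution has error at most $2\varepsilon\le1/8$ on the instances of Theorem 8(a). This gives the lower bound $\Omega(S\log L)$.

If $L=1/\varepsilon$, take the instances of Theorem 8(c) with horizon $T'=L/32$, and add $T'P_{s,a,b}(g)$ to every cost. The costs become non-negative and the fixed point increases by $T'$. A query to the new operator is a query to the old one with the goal coordinate raised by $T'$. The new operator satisfies Assumption 2, and an $\varepsilon$-solution has error at most $\varepsilon(T'+1)+1/T\le1/8$. Since $T'/S\ge\sqrt L/32$, the lower bound is again $\Omega(S\log L)$ when $\varepsilon_0$ is small enough. ∎

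## D Proof of Theorem 10

Take $\eta$ and $M$ as in (3). We first approximate $W$ for an arbitrary MDP operator, without using Assumption 2.

Add $\eta$ to all costs. Give every state an extra action that moves to $g$ at cost $M$. Give $g$, for each state, an action that moves there at cost $\eta$. Every action $a$, available at $s_a\in\mathcal S'$, now has cost $c_a\ge\eta$. Define
$$\sigma_a(V)=c_a+\sum_jP_a(j)\big(V(j)-V(s_a)\big),\qquad\mathcal K=\{V:\ \sigma_a(V)\ge0\text{ for all }a\}.$$
Vectors that differ by a constant are identified. Under the normalization $V(g)=0$, $\mathcal K$ is the convex set of subsolutions with $V\ge-\eta$. Its greatest element is $W$. A greedy query provides a separation oracle for it.

### D.1 Finding the Scales

Start from $V^0=0$ and do the following for $k=0,\dots,S$.

1. For all distinct $s,j\in\mathcal S'$, find a length $\ell_k(s,j)\in[\ell^*/2,\ell^*]$, where
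$$\ell^*=\max\{t\le2M:\ tP_a(j)\le\sigma_a(V^k)\text{ for all actions }a\text{ at }s\}.$$
2. Compute the directed shortest-path distances $d_k$ for the lengths $\ell_k$.
3. Set $V^{k+1}=V^k+\frac1{2S'^2}\sum_{t\in\mathcal S'}d_k(\cdot,t)$.

Suppose $U(u)-U(v)\le d_k(u,v)$ for all $u,v$. Then
$$\sum_jP_a(j)\big(U(j)-U(s_a)\big)\ge-\sum_{j\ne s_a}P_a(j)\,\ell_k(s_a,j)\ge-S'\sigma_a(V^k).\tag{5}$$
By the triangle inequality, this applies to $U=d_k(\cdot,t)$. Using it for all $t\ne s_a$, and keeping the term $t=s_a$ exactly, gives
$$\sigma_a(V^{k+1})\ge\frac12\sigma_a(V^k)+\frac1{2S'^2}\sum_jP_a(j)\,d_k(j,s_a).\tag{6}$$

By induction, $\sigma_a(V^k)\ge2^{-k}\eta$, so $\ell^*\in[2^{-k}\eta,2M]$. A value $t$ is tested by one query at $V^k$ with coordinate $j$ lowered by $t$. Binary search on the exponent, with powers of two obtained by repeated squaring, finds $\ell_k(s,j)$ in $O(\log\log(2^SM/\eta))$ queries and operations.

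**Lemma 15.** Let $\kappa=2S(4S'^2)^S$. Every $V\in\mathcal K$ satisfies $V(u)-V(v)\le\kappa\,d_S(u,v)$ for all $u,v$.

*Proof.* Order $\mathcal S'$ by decreasing $V$. Let $A_i$ be the set of the first $i$ elements, and let $\gamma_i\in[0,2M]$ be the gap between elements $i$ and $i+1$. Feasibility of $V$ reads
$$\sum_{i:\,s_a\in A_i}\gamma_iP_a(A_i^c)\le c_a+\sum_{i:\,s_a\notin A_i}\gamma_iP_a(A_i).\tag{7}$$
Put $\rho=1/(4S'^2)$ and $H_a^k=c_a+\sum_{i\le k,\ s_a\notin A_i}\gamma_iP_a(A_i)$. We prove two statements by induction on $k$:

- **(i)** $\sigma_a(V^k)\ge\rho^kH_a^k$ for all $a$;
- **(ii)** $d_k(u,v)\ge\rho^k\gamma_i/2$ whenever $i\le\min\{k+1,S\}$, $u\in A_i$ and $v\notin A_i$.

Statement (i) holds with equality at $k=0$.

Assume (i) at $k$. Let $i\le k+1$, $s_a\in A_i$ and $j\notin A_i$. The sets are nested, so every index on the right of (7) is below $i$. That side therefore equals $H_a^k$, and $\gamma_iP_a(j)\le\rho^{-k}\sigma_a(V^k)$. Hence every edge leaving $A_i$ has length at least $\rho^k\gamma_i/2$. This gives (ii) at $k$.

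Now let $k<S$, and substitute (i), together with (ii) for $i=k+1$, into (6):
$$\sigma_a(V^{k+1})\ge\tfrac12\rho^kH_a^k+\rho^{k+1}\gamma_{k+1}P_a(A_{k+1})\,\mathbb I[s_a\notin A_{k+1}]\ge\rho^{k+1}H_a^{k+1}.$$
This completes the induction.

If $V(u)>V(v)$, the difference is a sum of at most $S$ gaps $\gamma_i$ with $u\in A_i$ and $v\notin A_i$. Statement (ii) at $k=S$ proves the lemma. ∎

### D.2 Computing the Value

Write $d=d_S$, $\bar d(u,v)=d(u,v)+d(v,u)$ and $\phi=\frac1{S'}\sum_td(\cdot,t)$. Treating the term $t=u$ separately gives
$$\phi(u)-\phi(v)\le d(u,v)-\bar d(u,v)/S'.$$
If $|U(u)-U(v)|\le\bar d(u,v)/S'^2$ for all $u,v$, then (5) applies to $\phi+S'U$. It shows that $V^S+\phi/S'+U\in\mathcal K$.

Take a minimum spanning tree for $\bar d$. Use the $S$ coordinates $\xi_{uv}(V)=(V(u)-V(v))/\bar d(u,v)$, one for each tree edge. Every edge on the tree path between two vertices $u,v$ has weight at most $\bar d(u,v)$. Hence $|U(u)-U(v)|\le S'\bar d(u,v)\|\xi(U)\|$ for all $u,v$.

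In these coordinates, $\mathcal K$ contains a cube of radius $S'^{-3}$. By Lemma 15, it is contained in $[-\kappa,\kappa]^S$. Neither bound involves the horizon.

We now use the standard guarantee of the ellipsoid method (Bubeck, 2015, Sect. 2.2). Suppose a convex body in $\mathbb R^S$ contains a ball of radius $r_1$ and lies in a known ball of radius $r_2$. For a linear objective $f$, the method returns a point of the body whose value is within $\varepsilon'(\max f-\min f)$ of the maximum. It uses $O(S^2\log(r_2/(r_1\varepsilon')))$ separation queries, each followed by $O(S^2)$ operations.

Apply this to $f(V)=V(s)$ with $\varepsilon'=\varepsilon/2$, once for each state. The range of $f$ has length at most $W(s)+\eta\le2W(s)$. We obtain estimates with
$$(1-\varepsilon)W\le\widehat V\le W.\tag{8}$$
By (3), $\widehat V$ is an $\varepsilon$-solution. Since $\log\kappa=O(S\log S')$, the total number of queries is $O(S^3\log\log T+S^4\log(S/\varepsilon))$.

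### D.3 Computing a Policy

Run the procedure above with accuracy $\zeta=\varepsilon/(12S)$, and keep only the actions returned by its queries. The same transcript is a valid run on the resulting finite MDP. By (8), the regularized value of that MDP is at most $W/(1-\zeta)$.

Now fix the action at one state at a time. Let $W'$ be the regularized value of the current finite MDP, and $\widehat W'$ its estimate. For each action $a$ at the next state, delete the other actions there and compute an estimate $\widehat W^a$ of the new regularized value. Keep any $a$ with $\widehat W^a\le\widehat W'/(1-\zeta)$.

Such an action exists, because an action that is greedy for $W'$ leaves the unique fixed point unchanged. By (8), the chosen action increases the value by a factor of at most $(1-\zeta)^{-2}$.

The final policy $\pi$ has regularized value
$$W^\pi\le(1-\zeta)^{-2S-1}W\le(1+\varepsilon)W<M.$$
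The cap is inactive, so $W^\pi=c_\pi+\eta+P_\pi W^\pi$ in terms of the original costs. As $\eta>0$ and $W^\pi\ge0$, the policy is proper, and
$$V^\pi\le W^\pi\le(1+\varepsilon)V^\star+1/T.$$
The finite MDP has $\mathrm{poly}(S,\log(1/\varepsilon),\log\log T)$ actions, so all these runs fit within the stated number of operations. ∎
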